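\documentclass[11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\hat{\Delta}_{\mathrm{SP}}}
\newcommand{\Q}{\mathcal{Q}_{n,\varepsilon}}

\title{The Minimax Cost of Removing Marketplace Interference Bias\\ over Many Matching Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a platform that matches supply and demand by linear programming, the shadow price estimator of Bright, Delarue and Lobel is unbiased for the marginal effect of a treatment, but not for its global effect. We determine what it costs to close this gap. We study experiments made of $T$ independent matching cycles with unobserved random arrival rates, and take the worst case over marketplaces whose squared shadow prices sum to at most $\sigma^2$ per cycle in expectation. In the limit of many large cycles, with a treatment that is small relative to the noise of one cycle, the minimax mean squared error is $4\sigma^2/T$ for the marginal effect at a 50--50 split and $\pi^2\sigma^2/T$ for the global effect. The lower bound covers every estimator, including those that know the matching network, and every rule for choosing treatment probabilities, including adaptive and type-specific ones. It is attained by drawing the treatment fraction from the arcsine law and reweighting the shadow price estimator. In the same regime, the factor $\pi^2/4$ rises to $4$ as the treatment budget vanishes or the number of arms grows. If the value of a cycle can be forecast with root mean squared error $H\ge\sigma$, the two-arm constant is exactly $4H^2\sin^2(\pi\sigma/2H)$, and the optimal design moves from the arcsine law to a switchback as $H$ decreases.
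\end{abstract}

\section{Introduction}

In a marketplace A/B test, treated and control users compete for the same supply. Comparing the two groups therefore does not measure the global treatment effect, which is the change in value from treating everyone rather than no one. A switchback experiment avoids this problem by giving the whole market one treatment at a time. It then has to compare different time periods, whose values may differ by far more than the effect of interest.

\citet{BDL} propose a third option for platforms that match by solving a network flow problem: keep the A/B test, and compare the shadow prices of the two groups. Let $\Psi(\rho)$ be the expected value of a matching cycle when a fraction $\rho$ of users is treated. Their shadow price (SP) estimator has mean exactly $\Psi'(\rho)$, while the global effect is $\Delta=\Psi(1)-\Psi(0)$. They give two ways to remove the remaining bias. The Two-LP estimator solves counterfactual matching problems, and is unbiased in the fluid limit but not in finite markets. Drawing $\rho$ uniformly makes the SP estimator unbiased in any market, at a cost in variance that they point out but do not quantify. This leaves open how cheaply the bias can be removed, and whether knowledge of the network helps.

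We answer both questions in a minimax sense. Our experiment consists of $T$ independent matching cycles, whose Poisson arrival rates vary at random and are not observed. We take the worst case over marketplaces in which the expected sum of squared shadow prices in a cycle is at most $\sigma^2$. This quantity sets the noise level of the SP estimator, whose variance in a 50--50 A/A test is at most $4\sigma^2/T$. Except in Section~\ref{ssec:large}, our exact constants concern the limit in which first $T$ grows, and then cycles become large while the treatment becomes small relative to the noise of one cycle.

Our main result is that the minimax mean squared error for the global effect is $\pi^2\sigma^2/T$. Removing the bias thus multiplies the required length of the experiment by $\pi^2/4\approx2.47$. An optimal procedure draws $\rho$ from the arcsine law in each cycle and averages $\pi\sqrt{\rho(1-\rho)}$ times the SP estimator. The substance of the result is the lower bound. It applies to estimators that know the network, see all arrivals and solve as many linear programs as they like. It also allows treatment probabilities to depend on past cycles and on the demand type, which includes switchbacks, ramps and cluster randomization.

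The same lower bound is tight in several other problems.
\begin{itemize}
\item For every fixed law of the treatment fraction, a reweighted SP estimator attains the minimax constant whenever that constant is finite. For the uniform law, and for any fixed split, the constant is infinite.
\item If the platform can forecast the value of a cycle with root mean squared error $H\ge\sigma$, the constant falls to $4H^2\sin^2(\pi\sigma/2H)$. This is strictly below the switchback constant $4H^2$ whenever $H>\sigma$.
\item With any number of arms and any positive expected traffic shares, a Dirichlet design removes all bias at no more than $4$ times the variance bound of the fixed-split SP estimator. Without a forecast, the factor $4$ is unavoidable as a budget tends to zero or the number of arms grows.
\end{itemize}
Finally, we drop the smallness of the treatment. For two arms, with one fraction per cycle and a bound on the second moment of the SP estimator, we again obtain the exact constant. The optimal law then interpolates between the arcsine and the uniform.

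\section{Related Literature}

The closest work is \citet{BDL}, whose results we cite by their arXiv numbering. We use their model, their identity $\E[\SP]=\Psi'(\rho)$ (Theorem 6), and their idea of randomizing $\rho$ (Theorem 8). Our hard instances use the network of their Proposition 4, which shows that the Two-LP estimator can be biased. Marginal effects under interference are also studied by \citet{WX} and \citet{HLW}.

Varying the treatment fraction is the principle behind saturation designs \citep{HH,Baird,Cai} and staggered rollouts \citep{Cortez}, and \citet{OD} use Dirichlet allocations for several arms. Integrating an unbiased derivative along a path, with sampling density proportional to its root mean square, is the path sampling method of \citet{GM}. The arcsine law and the constant $\pi^2$ also appear in fingerprinting codes \citep{Tardos,Skoric}. Our two-arm upper bounds without a forecast are applications of these ideas. Optimizing a sampling density, however, says nothing about other estimators or other designs, and that is what our lower bound addresses.

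Minimax theory under interference is recent. \citet{KHS} bound the minimax rate over all designs and estimators under arbitrary neighborhood interference, and \citet{KA} also study minimax designs and estimators on networks. \citet{DL} optimize over static linear estimators under Bernoulli assignment and bounded interference. In these papers the outcome functions are unknown. In our setting the platform knows its value function exactly, and only the arrival rates are unknown. We are not aware of earlier work that gives an exact minimax constant for a matching marketplace.

Our hard instance is a version of the unseen species problem \citep{GT}, in which Poisson mixtures are a standard source of lower bounds \citep{WY}. To keep the constant sharp, we combine such a mixture with the van Trees inequality \citep{GL}.

\section{The Model}

\subsection{The Platform}

The platform operates a flow network with finitely many demand and supply types and integer edge capacities. Given demand counts $d$ and supply counts $s$, it computes a maximum-value flow that respects these counts. We write $\Phi(d,s)$ for the optimal value. The increments $\Phi(d+e_i,s)-\Phi(d,s)$ are nonnegative and bounded. They are also nonincreasing in $d$, because $\Phi$ is concave and because the value of a flow problem is submodular in the capacities of arcs entering a common sink \citep{GP}.

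There are $M\ge2$ arms, indexed by $j=0,\dots,M-1$, and arm $0$ is the control. The \emph{state} of a cycle consists of the supply arrival rates and of the rate $\lambda_i^j$ at which demand of type $i$ would arrive if everyone received arm $j$. States are unobserved, and are drawn independently across cycles from an unknown distribution with bounded support. We call this distribution the \emph{environment}.

\subsection{The Experimental Setting}

An \emph{allocation} is a point $\rho$ of the simplex $\Sigma$ of probability vectors on the arms. Given the state and the allocation, the number $D_i^j$ of requests of type $i$ in arm $j$ is Poisson with mean $\rho_j\lambda_i^j$. The supply vector $S$ is also Poisson, and all counts are conditionally independent. The platform earns $V=\Phi(D,S)$, where $D_i=\sum_jD_i^j$. We write $\E_\rho$ for the expectation over the state and the arrivals, and define the smooth function $\Psi(\rho)=\E_\rho[V]$.

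An \emph{estimand} is a number $\ell(\Psi)$, where $\ell$ is a continuous linear functional on $C^1(\Sigma)$ that vanishes on constants. The main examples are the global contrasts $\sum_jc_j\Psi(e_j)$ with $\sum_jc_j=0$. With two arms we identify $\rho$ with the treatment fraction $\rho_1$. The global effect is then $\Delta=\Psi(1)-\Psi(0)$, and the marginal effect at a 50--50 split is $\Psi'(1/2)$.

A \emph{design} chooses an allocation for each demand type before each cycle. The choice may depend on the network, on all past data and on external randomness. An \emph{estimator} is any function of the network, the allocations and all arrival counts. In particular, it can compute the outcome of any matching of the observed units.

\subsection{The Experimental Data}

Following \citet{BDL}, the shadow price of a request of type $i$ is
\[
A_i=\Phi(D,S)-\Phi(D-e_i,S),
\]
with $A_i=0$ if $D_i=0$. By their Theorem 7, one linear program yields all these prices. Let $Y_j=\sum_iA_iD_i^j$ be the total shadow price in arm $j$. With two arms, the SP estimator for one cycle is $\SP=Y_1/\rho-Y_0/(1-\rho)$. In an A/A test, where the arms have equal rates,
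\begin{equation}\label{eq:aa}
\E_\rho\big[\SP^2\big]=\frac{1}{\rho(1-\rho)}\,\E_\rho\Big[\sum_iD_iA_i^2\Big].
\end{equation}

We fix $\sigma\in(0,\infty)$ and $H\in(0,\infty]$. A \emph{marketplace} is a network together with a known forecast $\bar V\in\mathbb R$. Let $\Q$ be the set of environments that satisfy the next two assumptions.

\begin{assumption}[Noise levels]\label{ass:noise}
For every $\rho\in\Sigma$, we have $\E_\rho[\sum_iD_iA_i^2]\le\sigma^2$ and $\E_\rho[(V-\bar V)^2]\le H^2$.
\end{assumption}

\begin{assumption}[Market and treatment size]\label{ass:size}
Almost surely, $\sum_i\lambda_i^j\le n$ and $\lambda_i^j\le(1+\varepsilon)\lambda_i^k$ for all $i,j,k$.
\end{assumption}

The case $H=\infty$ describes a platform with no useful forecast. We are interested in $\varepsilon\sqrt n\to0$, so that the treatment moves the demand of a cycle by much less than $\sqrt n$.

\begin{definition}\label{def:constant}
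For a given estimand and set of designs, let
\[
C_{n,\varepsilon}=\sup_{\text{marketplaces}}\ \liminf_{T\to\infty}\ \inf_{\text{design},\,\hat\ell}\ \sup_{\Q}\ T\,\E\big[(\hat\ell-\ell(\Psi))^2\big].
\]
The minimax constant is $C\in[0,\infty]$ if $C_{n,\varepsilon}\to C$ whenever $n\to\infty$, $\varepsilon>0$ and $\varepsilon\sqrt n\to0$.
\end{definition}

The design and the estimator are chosen after the marketplace, so they can be tailored to it. The procedures that attain our bounds do not use this freedom.

\section{Weighted Shadow Price Estimators}

For $\psi\in C^1(\Sigma)$, let $\nabla_j\psi=\partial_j\psi-\sum_k\rho_k\partial_k\psi$ be its derivative in the direction $e_j-\rho$.

\begin{definition}
A weighted SP procedure consists of a law $\mu$ on $\Sigma$ and weights $w_j(\rho)$ and $z(\rho)$, with $\sum_j\rho_jw_j(\rho)=0$. In each cycle it draws one allocation from $\mu$, independently, and computes
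\[
X=\sum_jw_j(\rho)Y_j+z(\rho)(V-\bar V).
\]
It reports the average of $X$ over the cycles. Its cost is $\int\big(\sigma^2\sum_j\rho_jw_j^2+H^2z^2\big)d\mu$. If $H=\infty$, we require $z=0$ and drop the last term.
\end{definition}

\begin{proposition}\label{prop:upper}
Suppose that a weighted SP procedure has finite cost and that
\begin{equation}\label{eq:unbiased}
\int\Big(\sum_j\rho_jw_j\nabla_j\psi+z\psi\Big)d\mu=\ell(\psi)\qquad\text{for all }\psi\in C^1(\Sigma).
\end{equation}
Then it is unbiased for $\ell(\Psi)$ in every marketplace and environment. For every $T$, its mean squared error on $\Q$ is at most $(1+\varepsilon\sqrt{n+1})^2\cdot\mathrm{cost}/T$.
\end{proposition}

For example, take two arms, draw $\rho$ from a positive density $p$, and let $X=\SP/p(\rho)$. This procedure is unbiased for $\Delta$, and its cost is
\begin{equation}\label{eq:density}
\sigma^2\int_0^1\frac{d\rho}{\rho(1-\rho)p(\rho)}.
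\end{equation}
The integral diverges for the uniform density. Indeed, by \eqref{eq:aa}, the uniformly randomized SP estimator has infinite variance in any A/A test whose prices are not identically zero. The arcsine density $p(\rho)=1/(\pi\sqrt{\rho(1-\rho)})$ has cost $\pi^2\sigma^2$.

\section{A Lower Bound for All Designs and Estimators}

Weighted SP procedures discard almost everything the platform knows. We now show that, in the worst case, nothing is lost. For $\psi\in C^1(\Sigma)$, define
\[
J\psi(\rho)=\frac1{\sigma^2}\sum_j\rho_j\big(\nabla_j\psi(\rho)\big)^2+\frac{\psi(\rho)^2}{H^2}.
\]
With two arms, the sum equals $\rho(1-\rho)\psi'(\rho)^2$. Informally, if $\Psi$ is perturbed to $\Psi+\theta\psi$, the two terms are the information about $\theta$ in the shadow prices and in the total value. Our next result shows that any perturbation can be realized so that the remaining data add almost nothing.

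\begin{theorem}\label{thm:lower}
Fix functions $\psi_1,\dots,\psi_N\in C^1(\Sigma)$, estimands $\ell_1,\dots,\ell_N$, and $\xi>0$. There is a number $L$ with the following property. For every integer $K\ge1$, every $n\ge KL$ and every $\varepsilon>0$, there are a bipartite marketplace with $K$ demand types, a prior on $\Q$ and a constant $T_0$ such that, for all $T$, all designs and all estimators,
\[
\E\big[(\hat\ell_a-\ell_a(\Psi))^2\big]\ \ge\ \frac{\big(|\ell_a(\psi_a)|-\xi\big)_+^2}{T\big(\int J\psi_a\,d\bar\mu+\xi\big)+T_0},\qquad a=1,\dots,N.
\]
Here the expectation includes the prior, and $\bar\mu$ is the resulting law of the allocation of a uniformly chosen type in a uniformly chosen cycle. All states used satisfy $\lambda^0\le\lambda^1\le\dots\le\lambda^{M-1}$.
\end{theorem}

In the hard marketplace, each demand type has its own supply and can be served at most once. A request thus has a positive shadow price only if it is alone in its type. Most types are \emph{busy}, with a high rate $L$ in every arm. Some are \emph{idle}, with rate zero. A few are \emph{responsive}, with rates near $1$ that depend slightly on the arm. We choose the mix of responsive types so that it perturbs $\Psi$ by nearly $\theta\psi$.

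The platform sees how many requests of each type fall in each arm. Types with no request carry the information $\psi^2/H^2$. Types with one request carry the other term of $J\psi$. Types with two or more requests reveal higher derivatives of $\psi$, which would allow extrapolation away from $\rho$. However, busy types produce such counts so often that this information is only $O(1/L)$.

A first consequence is that shadow prices suffice under every fixed law of the allocation.

\begin{theorem}\label{thm:fixed}
Suppose that one allocation per cycle is drawn independently from a law $\mu$. For any estimand $\ell$, the minimax constant is
\[
C(\mu)=\sup_{\psi\in C^1(\Sigma)}\frac{\ell(\psi)^2}{\int J\psi\,d\mu},
\]
where $0/0=0$. If $C(\mu)<\infty$, it is attained by an unbiased weighted SP procedure whose weights do not depend on the marketplace.
\end{theorem}

\section{Optimal Designs}

\subsection{Two Arms}

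\begin{theorem}\label{thm:main}
With two arms, the minimax constant for $\Delta$ over all designs is
\[
C=\begin{cases}
\pi^2\sigma^2&\text{if }H=\infty,\\[2pt]
4H^2\sin^2\!\big(\frac{\pi\sigma}{2H}\big)&\text{if }\sigma<H<\infty,\\[2pt]
4H^2&\text{if }H\le\sigma.
\end{cases}
\]
For every $H\ge\sigma$, the minimax constant for $\Psi'(1/2)$ over all designs is $4\sigma^2$.
\end{theorem}

The first case is attained by the arcsine design, and the third by a switchback with $X=\pm2(V-\bar V)$. In the middle case, put $r=\sigma/H$. Draw $\phi\in[-\pi/2,\pi/2]$ with density proportional to $1/\cos^2(r\phi)$, treat the fraction $\rho=(1+\sin\phi)/2$, and compute
\begin{equation}\label{eq:chord}
X=2\sin\frac{\pi r}2\left[\frac{\cos(r\phi)}r\sqrt{\rho(1-\rho)}\,\SP+\sin(r\phi)\,(V-\bar V)\right].
\end{equation}
This estimator relies on shadow prices near a 50--50 split, and gives more weight to the total value as the split becomes uneven. Table~\ref{tab:constants} compares it with the switchback. Since states are independent and identically distributed, sorting the sampled fractions does not change the law of the estimator. Each of these designs can therefore be run as a single increasing ramp.

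\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Forecast error $H/\sigma$&1&2&3&$\infty$\\
\midrule
Global effect, switchback&4&16&36&$\infty$\\
Global effect, optimal design&4&8&9&$\pi^2$\\
Marginal effect, 50--50 split&4&4&4&4\\
\bottomrule
\end{tabular}
\caption{Minimax constants, in units of $\sigma^2$.}
\label{tab:constants}
\end{table}

A better estimator cannot make up for the choice of design.

\begin{proposition}\label{prop:other}
Consider two arms and the estimand $\Delta$.
\begin{enumerate}
\item[(a)] If $H=\infty$, then $C(\mu)$ equals \eqref{eq:density}, where $p$ is the density of the absolutely continuous part of $\mu$. The arcsine law is its unique minimizer.
\item[(b)] For every $H$, the minimax constant is infinite for the uniform design. It is also infinite over the set of all designs whose treatment fractions never exceed a given $\bar\rho<1$.
\end{enumerate}
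\end{proposition}

An infinite constant means that no bound of order $1/T$ holds in terms of $\sigma$ and $H$ alone. It does not rule out consistent estimation in a given marketplace.

\subsection{Budgets and Multiple Arms}

Suppose that the platform wants arm $j$ to receive an expected share $b_j>0$ of its users, where $\sum_jb_j=1$. At the fixed allocation $b$, the SP estimator of a contrast $c$ is $\sum_jc_jY_j/b_j$. It is generally biased, and its cost is $\sigma^2\sum_jc_j^2/b_j$.

Instead, draw $\rho$ from the Dirichlet law with parameters $b_j/2$, which has mean $b$. Compute
\begin{equation}\label{eq:dirichlet}
U_j=h_j(\rho_j)\Big(Y_j-\rho_j\sum_kY_k\Big),\qquad h_j(x)=\int_0^1\frac{s^{b_j/2-1}}{\sqrt{1-x+xs}}\,ds.
\end{equation}

\begin{theorem}\label{thm:arms}
\begin{enumerate}
\item[(a)] For every contrast $c$, the weighted SP procedure with $X=\sum_jc_jU_j$ is unbiased for $\sum_jc_j\Psi(e_j)$. Its cost is
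\[
4\sigma^2\sum_jc_j^2\int_0^1\frac{t^{b_j-1}}{1+t}\,dt\ \le\ 4\sigma^2\sum_j\frac{c_j^2}{b_j}.
\]
\item[(b)] Let $H=\infty$. In Definition~\ref{def:constant}, allow all designs and use the average mean squared error of the $M$ contrasts $\Psi(e_j)-\frac1{M-1}\sum_{k\ne j}\Psi(e_k)$. Then every limit point of $C_{n,\varepsilon}$ lies between $4\sigma^2M$ and $4\sigma^2M^2/(M-1)$.
\end{enumerate}
\end{theorem}

For the contrasts in (b), an equal fixed split has cost $\sigma^2M^2/(M-1)$. The factor $4$ is therefore sharp as $M$ grows. It is also sharp for two arms and a small budget, where we can give the exact constant.

\begin{theorem}\label{thm:budget}
Let $M=2$, $H=\infty$ and $0<b<1/2$. Consider all designs whose expected treatment fraction, averaged over cycles and types, is at most $b$ in every environment. Define
\[
I_\pm(t)=\int_0^1\frac{(\rho+t)^{\pm1/2}}{\sqrt{\rho(1-\rho)}}\,d\rho,
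\]
and choose $t>0$ with $I_+(t)/I_-(t)=b+t$. The minimax constant for $\Delta$ is $\sigma^2I_+(t)I_-(t)$. It is attained by the density proportional to $(\rho(1-\rho)(\rho+t))^{-1/2}$, and lies between $4\sigma^2/b$ and $4\sigma^2/(b(1-b))$.
\end{theorem}

\subsection{Beyond Small Treatments}\label{ssec:large}

When the effect in one cycle is comparable to $\sigma$, it adds to the second moment in \eqref{eq:aa}. We allow for this with a parameter $B\ge0$.

\begin{theorem}\label{thm:large}
Consider two arms, and all designs that use a common fraction for all types within a cycle, possibly chosen adaptively. In Definition~\ref{def:constant}, replace $\Q$ by the set of all environments satisfying
\[
\E_\rho\big[\SP^2\big]\le W(\rho):=\frac{\sigma^2}{\rho(1-\rho)}+B^2\qquad\text{for all }\rho\in(0,1).
\]
For the estimand $\Delta$, the expression defining $C_{n,\varepsilon}$ then equals $\big(\int_0^1\sqrt{W(\rho)}\,d\rho\big)^2$. It is attained by $X=\SP/p(\rho)$, with density $p$ proportional to $\sqrt W$.
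\end{theorem}

This result involves no limit in $n$ or $\varepsilon$. The optimal law is the arcsine at $B=0$, and it tends to the uniform law of \citet{BDL} as $B/\sigma\to\infty$. Since $\rho(1-\rho)W(\rho)\le W(1/2)/4$, the constant never exceeds $\pi^2/4$ times the second moment bound $W(1/2)$ of a 50--50 split. Unlike in Theorem~\ref{thm:lower}, the hard instances for $B>0$ use demand changes of both signs.

\section{Takeaways}

Over long experiments and in the worst case, the way to improve on the shadow price estimator is to change the design. Once the law of the treatment fraction is fixed, knowing the network does not lower the minimax constant. Once that law is chosen well, removing the bias of a small treatment costs a factor of at most $\pi^2/4$ with two unconstrained arms, and at most $4$ with prescribed traffic shares.

These conclusions have limits. Our hard marketplaces are severely supply-constrained, and a particular marketplace can be easier: without contention, a 50--50 split is already unbiased. The constant $T_0$ in Theorem~\ref{thm:lower} can be large, so a biased estimator may be preferable in a short experiment. We have also assumed that nothing carries over from one cycle to the next.

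\appendix

\section{Weighted estimators: proofs}

If $D$ has independent Poisson coordinates with means $x_i$, and $f$ has polynomial growth, then
\begin{equation}\label{eq:poisson}
\frac{\partial}{\partial x_i}\E f(D)=\E[f(D+e_i)-f(D)],\qquad \E[D_if(D)]=x_i\,\E f(D+e_i).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Write $A_i^+(D)=\Phi(D+e_i,S)-\Phi(D,S)$, and extend $\Psi$ to all nonnegative vectors $\rho$ by the same formula.

\textbf{Step 1: the mean.} As in Theorem 6 of \citet{BDL}, the identities \eqref{eq:poisson} give
\[
\E_\rho[Y_j]=\rho_j\,\E_\rho\Big[\sum_i\lambda_i^jA_i^+(D)\Big]=\rho_j\,\partial_j\Psi(\rho).
\]
Thus $Y_j\ge0$ has mean $O(\rho_j)$, and finite cost makes $X$ integrable. Since $\sum_j\rho_jw_j=0$, we have $\E_\rho[X]=\sum_j\rho_jw_j\nabla_j\Psi+z(\Psi-\bar V)$. Applying \eqref{eq:unbiased} to $\psi=\Psi-\bar V$ proves unbiasedness.

\textbf{Step 2: the total price.} Let $G(D)=\sum_iD_iA_i$. Condition on the state and on $S$, and let $x_i=\sum_j\rho_j\lambda_i^j$, so that $\sum_ix_i\le n$. Prices are nonincreasing in demand. Hence $G(D+e_i)\le A_i^+(D)+G(D)$ and $A_i^+(D+e_k)\le A_i^+(D)$. Applying \eqref{eq:poisson} twice and then Cauchy--Schwarz,
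\[
\E[G^2]=\sum_ix_i\E\big[A_i^+(D)G(D+e_i)\big]\le\E\Big[\sum_ix_i(A_i^+)^2+\Big(\sum_ix_iA_i^+\Big)^2\Big]\le(n+1)\,\E\sum_ix_i(A_i^+)^2.
\]
The last expectation equals $\E\sum_iD_iA_i^2$. Removing the conditioning gives $\E_\rho[G^2]\le(n+1)\sigma^2$.

\textbf{Step 3: the second moment.} Let $\|w\|^2=\sum_j\rho_jw_j^2$ and $\kappa=\varepsilon\sqrt{n+1}$. Given the state, $D$ and $S$, the arms of the requests are independent. A request of type $i$ is in arm $j$ with probability $\rho_j\lambda_i^j/x_i$, which is within $\varepsilon\rho_j$ of $\rho_j$. Its weight therefore has mean at most $\varepsilon\|w\|$ in absolute value, and second moment at most $(1+\varepsilon)\|w\|^2$. Adding the conditional variance and the squared conditional mean of $X$, and using Step 2,
\[
\E_\rho[X^2]\le(1+\varepsilon)\sigma^2\|w\|^2+\big(\kappa\sigma\|w\|+H|z|\big)^2\le(1+\kappa)^2\big(\sigma^2\|w\|^2+H^2z^2\big).
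\]
The last step uses $\varepsilon\le\kappa$ and $(\kappa a+b)^2\le(1+\kappa)(\kappa a^2+b^2)$. Integrating over $\mu$ and averaging over independent cycles completes the proof.
\end{proof}

\section{The lower bound: proofs}

Until the proof of Theorem~\ref{thm:fixed}, we assume $H<\infty$. This loses nothing in Theorem~\ref{thm:lower}: if $H=\infty$, we can use a finite $H$ so large that each $\psi_a^2/H^2$ is negligible compared with $\xi$.

We use multi-indices $d\in\mathbb N^M$, and write $|u|=\sum_ju_j$ for any vector $u$. Set
\[
\gamma=\big((L+1)H^2/\sigma^2-4\big)e^{-L},
\]
and take $L\ge2$ large enough that $0<\gamma<1/2$. For a smooth function $F$ on $\mathbb R^M$ and $\rho\in\Sigma$, define
\[
\mathcal I_LF(\rho)=\frac{F(\rho)^2}{H^2-4\sigma^2/(L+1)}+\frac{L+1}{\sigma^2(1-\gamma-2e^{-L})}\sum_{|d|\ge1}\frac{\rho^d\,(\partial^dF(\rho))^2}{d!\,L^{|d|}}.
\]
This will be our bound on the Fisher information of a cycle.

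\subsection{Approximation by exponential sums}

\begin{lemma}\label{lem:approx}
For every polynomial $\psi$ on $\mathbb R^M$, there are constants $c,k$ and finite sums $F_\delta(u)=\sum_xs_xe^{-u\cdot x}$, for $0<\delta\le1$, such that:
\begin{enumerate}
\item[(i)] $\sum_xs_x=0$, and every exponent satisfies $1\le x_0\le\dots\le x_{M-1}\le1+k\delta$;
\item[(ii)] $F_\delta\to\psi$ and $\partial_jF_\delta\to\nabla_j\psi$ uniformly on $\Sigma$ as $\delta\to0$;
\item[(iii)] $|\partial^dF_\delta|\le c(k+1)^{|d|}$ on $\Sigma$ for all $d$ and $\delta$.
\end{enumerate}
Properties (ii) and (iii) imply that $\mathcal I_LF_\delta\to J\psi$ uniformly on $\Sigma$ as $L\to\infty$ and $\delta\to0$, at any relative speed.
\end{lemma}

\begin{proof}
Let
\[
P(u)=|u|\Big(\psi(u)-(|u|-1)\sum_ju_j\partial_j\psi(u)\Big),
\]
and let $k$ bound its degree. The function $t\mapsto te^{1-t}$ has value $1$ and derivative $0$ at $t=1$. Hence $F(u)=e^{1-|u|}P(u)$ satisfies $F=\psi$ and $\partial_jF=\nabla_j\psi$ on $\Sigma$. Also, $P(0)=0$.

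Write $P$ as a polynomial in the variables $y_j=u_j+\dots+u_{M-1}$. Obtain $F_\delta$ from $F$ by replacing each $y_j$ in $P$ with $g_\delta(y_j)$, where $g_\delta(y)=(1-e^{-\delta y})/\delta$. Expanding gives exponents $x_j=1+\delta(k_0+\dots+k_j)$, where the $k_j$ are nonnegative integers with sum at most $k$. Moreover, $\sum_xs_x=F_\delta(0)=0$. This proves (i). Since $g_\delta(y)\to y$ in $C^1[0,1]$, we get (ii).

On $\Sigma$, the functions $e^{1-|u|}$ and $g_\delta(y_j)$ are bounded by $1$, as are all their partial derivatives. Each monomial of $P$ gives a product of at most $k+1$ such functions. The product rule yields (iii), with $c$ the sum of the absolute coefficients of $P$ in the variables $y_j$.

Finally, $\sum_{|d|=l}\rho^d/d!=1/l!$. By (iii), the terms with $|d|\ge2$ in the series for $\mathcal I_LF_\delta$ sum to $O(L^{-2})$, uniformly in $\delta$ and $\rho$. The terms with $|d|=1$ sum to $L^{-1}\sum_j\rho_j(\partial_jF_\delta)^2$. The last claim follows from (ii) and $\gamma\to0$.
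\end{proof}

\subsection{The hard marketplace}\label{app:hard}

Take $K$ demand types and $K$ supply types. Join demand type $i$ only to supply type $i$, by an edge of capacity $1$ and value $v>0$, where
\[
Kv^2(L+1)e^{-L}=\sigma^2.
\]
Every supply type has rate $L$. Thus $V=v\sum_i\mathbf 1\{D_i\ge1,S_i\ge1\}$ and $A_i=v\,\mathbf 1\{D_i=1,S_i\ge1\}$.

Assume $\varepsilon\le1$. Let $\mathcal X\subset[1,1+\varepsilon]^M$ be finite and nonempty, and let $F_a(u)=\sum_{x\in\mathcal X}s_{a,x}e^{-u\cdot x}$ with $\sum_xs_{a,x}=0$, for $a=1,\dots,N$. Put $\eta=e^{-L}/K$. In the environment $Q_\theta$, each type independently draws its rate vector $(\lambda_i^j)_j$ as follows:
\[
\begin{array}{lll}
\text{idle:}&(0,\dots,0)&\text{with probability }\gamma,\\[2pt]
\text{busy:}&(L,\dots,L)&\text{with probability }1-\gamma-\eta,\\[2pt]
\text{responsive:}&x\in\mathcal X&\text{with probability }\eta/|\mathcal X|-\sum_a\theta_as_{a,x}/(Kv).
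\end{array}
\]
Here $\theta\in[-\theta_0,\theta_0]^N$, and $\theta_0>0$ is small enough that all these probabilities are positive. The responsive probabilities sum to $\eta$.

\begin{lemma}\label{lem:hard}
Let $n\ge KL$. There is a forecast $\bar V$ for which every $Q_\theta$ lies in $\Q$. The value function of $Q_\theta$ is
\begin{equation}\label{eq:shift}
\Psi_\theta=\Psi_0+(1-e^{-L})\sum_a\theta_aF_a.
\end{equation}
The counts of one type in one cycle, under allocation $\rho$, have Fisher information at most $\mathcal I_LF_a(\rho)/K$ about $\theta_a$.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:size} holds by construction. For the prices,
\[
\E_\rho\Big[\sum_iD_iA_i^2\Big]\le Kv^2\,\mathbb P(D_1=1)\le Kv^2(Le^{-L}+\eta)\le\sigma^2.
\]
Next, $V/v$ is binomial with $K$ trials. Its success probability lies in $[\alpha,\alpha+\eta]$, where $\alpha=(1-\gamma-\eta)(1-e^{-L})^2$. With $\bar V=Kv\alpha$,
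\[
\E_\rho[(V-\bar V)^2]\le Kv^2(1-\alpha+K\eta^2)\le Kv^2(\gamma+4e^{-L})=H^2.
\]
This proves Assumption~\ref{ass:noise}. A type with rate vector $x$ has expected value $v(1-e^{-L})(1-e^{-\rho\cdot x})$. Together with $\sum_xs_{a,x}=0$, this gives \eqref{eq:shift}.

Let $f_\theta(d)$ be the probability that a type has $d_j$ requests in arm $j$ for every $j$. Given the rate vector $x$, this probability is $\rho^dx^de^{-\rho\cdot x}/d!$. Therefore
\[
\Big|\frac{\partial f_\theta(d)}{\partial\theta_a}\Big|=\frac1{Kv}\,\frac{\rho^d}{d!}\,\big|\partial^dF_a(\rho)\big|.
\]
Idle types give $f_\theta(0)\ge\gamma$. Busy types give $f_\theta(d)\ge(1-\gamma-2e^{-L})e^{-L}L^{|d|}\rho^d/d!$. Substitute these bounds into the Fisher information $\sum_d(\partial f_\theta(d)/\partial\theta_a)^2/f_\theta(d)$, where the sum runs over $d$ with $\rho^d>0$. The claim follows from $Kv^2\gamma=H^2-4\sigma^2/(L+1)$ and $e^L/(Kv^2)=(L+1)/\sigma^2$.
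\end{proof}

\subsection{From information to risk}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon\le1$. Polynomials are dense in $C^1(\Sigma)$, so we may also assume that each $\psi_a$ is a polynomial. Let $F_a$ be the sum that Lemma~\ref{lem:approx} associates with $\psi_a$. Choose $L$ and $\delta_0$ so that, for all $\delta\le\delta_0$ and all $a$,
\[
\mathcal I_LF_a\le J\psi_a+\xi\quad\text{on }\Sigma,\qquad(1-e^{-L})|\ell_a(F_a)|\ge|\ell_a(\psi_a)|-\xi.
\]
This choice does not depend on $K$ or $\varepsilon$. Now take $\delta\le\delta_0$ small enough that all exponents lie in $[1,1+\varepsilon]^M$, and form the environments $Q_\theta$. Their rates are nondecreasing in the arm by Lemma~\ref{lem:approx}(i).

We apply the argument of van Trees. Let the $\theta_a$ be independent with density $q(t)=\theta_0^{-1}\cos^2(\pi t/2\theta_0)$ on $[-\theta_0,\theta_0]$, and put $T_0=\int(q')^2/q=\pi^2/\theta_0^2$. Neither the design rule nor the law of supply depends on $\theta$. Hence the derivative in $\theta_a$ of the joint log density of $\theta$ and the data is
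\[
Z_a=\frac{q'(\theta_a)}{q(\theta_a)}+\sum_{t=1}^T\sum_{i=1}^KZ_{a,t,i},
\]
where $Z_{a,t,i}$ is the score of the counts of type $i$ in cycle $t$. These scores are bounded, since the responsive probabilities are bounded away from zero. Given $\theta$, the past and the current allocations, the scores of a cycle are independent with mean zero. All terms of $Z_a$ are thus orthogonal, and Lemma~\ref{lem:hard} gives
\[
\E[Z_a^2]\le T_0+T\Big(\int J\psi_a\,d\bar\mu+\xi\Big).
\]
We may assume that $\hat\ell_a$ has finite risk. Since $q$ vanishes at $\pm\theta_0$, integration by parts in $\theta_a$ and \eqref{eq:shift} give
\[
\E\big[(\hat\ell_a-\ell_a(\Psi_\theta))Z_a\big]=(1-e^{-L})\ell_a(F_a).
\]
Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For the lower bound, apply Theorem~\ref{thm:lower} with $\bar\mu=\mu$, and let $T\to\infty$, $n\to\infty$ and $\xi\to0$ in that order.

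Now suppose that $C(\mu)<\infty$. The weights $(w,z)$ of finite cost, modulo those of zero cost, form a Hilbert space whose squared norm is the cost. Map $\psi\in C^1(\Sigma)$ to the element $\iota\psi=\big((\nabla_j\psi/\sigma^2)_j,\ \psi/H^2\big)$. Then $\|\iota\psi\|^2=\int J\psi\,d\mu$, and the inner product of $(w,z)$ with $\iota\psi$ is the left side of \eqref{eq:unbiased}. The map $\iota\psi\mapsto\ell(\psi)$ is a well-defined linear functional of norm $\sqrt{C(\mu)}$. By the Riesz representation theorem, some $(w,z)$ of cost $C(\mu)$ satisfies \eqref{eq:unbiased}. Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

\section{Optimal designs: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper bounds.} The arcsine procedure, the switchback and the 50--50 SP estimator satisfy \eqref{eq:unbiased} for their estimands. Their costs are $\pi^2\sigma^2$, $4H^2$ and $4\sigma^2$. It remains to check \eqref{eq:chord}.

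The density of $\phi$ is $r/(2\tan(\pi r/2)\cos^2(r\phi))$, and $d\rho/d\phi=\sqrt{\rho(1-\rho)}$. The left side of \eqref{eq:unbiased} is therefore
\[
\cos\frac{\pi r}2\int_{-\pi/2}^{\pi/2}\left(\frac{1}{\cos(r\phi)}\frac{d\psi}{d\phi}+\frac{r\sin(r\phi)}{\cos^2(r\phi)}\,\psi\right)d\phi=\cos\frac{\pi r}2\left[\frac{\psi}{\cos(r\phi)}\right]_{-\pi/2}^{\pi/2},
\]
which is the value of $\psi$ at $\rho=1$ minus its value at $\rho=0$. The integrand of the cost is constant:
\[
4\sin^2\frac{\pi r}2\left(\frac{\sigma^2}{r^2}\cos^2(r\phi)+H^2\sin^2(r\phi)\right)=4H^2\sin^2\frac{\pi r}2.
\]

\textbf{Lower bounds.} For $0<t<1$, let $\phi_t(\rho)=\arcsin(t(2\rho-1))$. This function is smooth on $[0,1]$ and satisfies $\rho(1-\rho)(\phi_t')^2\le1$. If $H=\infty$, take $\psi=\sigma\phi_t$. Otherwise take $\psi=H\sin(r\phi_t)$ with $r=\min(1,\sigma/H)$. In both cases $J\psi\le1$ everywhere, so $\int J\psi\,d\bar\mu\le1$ for every design.

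As $t\to1$, the quantity $(\psi(1)-\psi(0))^2$ tends to the stated constant. If $H\ge\sigma$, then also $\psi'(1/2)^2\to4\sigma^2$. Theorem~\ref{thm:lower} gives both lower bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
(a) By Theorem~\ref{thm:fixed}, $C(\mu)/\sigma^2$ is the supremum over continuous $g$ of
\[
\Big(\int_0^1g\,d\rho\Big)^2\Big/\int\rho(1-\rho)g^2\,d\mu.
\]
Cauchy--Schwarz bounds this ratio by the integral in \eqref{eq:density}. Conversely, let $g=\min\{k,1/(\rho(1-\rho)p)\}$, modified to be zero on a Lebesgue-null set carrying the singular part of $\mu$. Its ratio is at least $\int g\,d\rho$. Approximate $g$ by continuous functions in $L^2(\mu+\mathrm{Lebesgue})$, and let $k\to\infty$. This proves the formula. Finally, Cauchy--Schwarz and $\int p\le1$ show that \eqref{eq:density} is at least $\pi^2\sigma^2$, with equality only for the arcsine law.

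(b) For the uniform design, take $\psi(\rho)=\log\frac{1+t}{\rho+t}$ with $t>0$, and let $\Lambda=\psi(0)-\psi(1)=\log(1+1/t)$. Then $\int\rho(1-\rho)(\psi')^2d\rho\le\Lambda$ and $\int\psi^2d\rho\le\int\log^2\!\rho\,d\rho=2$. Hence $C(\mu)\ge\Lambda^2/(\Lambda/\sigma^2+2/H^2)$, which diverges as $t\to0$. For capped designs, apply Theorem~\ref{thm:lower} to a smooth $\psi$ that vanishes on $[0,\bar\rho]$ and has $\psi(1)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arms}]
(a) The coordinate $\rho_j$ has the beta law with parameters $b_j/2$ and $(1-b_j)/2$. Let $g_j$ be its density and $G_j$ its distribution function. Substituting $y=xs/(1-x+xs)$ in $G_j(x)=\int_0^xg_j(y)\,dy$ shows that
\[
h_j(x)=\frac{G_j(x)}{x(1-x)g_j(x)}.
\]
Integrating \eqref{eq:dirichlet} over $x$ and then setting $s=t^2$ gives
\[
R_j:=\int_0^1h_j(x)\,dx=\int_0^1\frac{2s^{b_j/2-1}}{1+\sqrt s}\,ds=4\int_0^1\frac{t^{b_j-1}}{1+t}\,dt\le\frac4{b_j}.
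\]

Write $\rho=xe_j+(1-x)\zeta$, where $x=\rho_j$ and $\zeta$ lies on the opposite face of $\Sigma$. Under a Dirichlet law, $x$ and $\zeta$ are independent. Along each such segment, $\nabla_j\psi=(1-x)\,d\psi/dx$. Integration by parts gives
\begin{equation}\label{eq:rays}
\E\big[\rho_jh_j(\rho_j)\nabla_j\psi\big]=\E_\zeta\int_0^1G_j(x)\frac{d\psi}{dx}\,dx=\psi(e_j)-\E[\psi(\rho)].
\end{equation}
The weights of $X$ are $w_k=c_kh_k-\sum_jc_j\rho_jh_j$. Since $\sum_k\rho_k\nabla_k\psi=0$ and $\sum_jc_j=0$, multiplying \eqref{eq:rays} by $c_j$ and summing proves \eqref{eq:unbiased}.

To compute the cost, apply \eqref{eq:rays} to $f_k(\rho)=\int_0^{\rho_k}h_k$. This is valid because $f_k$ is bounded, and is monotone and absolutely continuous along each segment. Since $\nabla_jf_k=(\mathbf 1\{j=k\}-\rho_k)h_k$, we obtain
\[
\E\big[\rho_j(\mathbf 1\{j=k\}-\rho_k)h_jh_k\big]=\mathbf 1\{j=k\}R_j-\E[f_k].
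\]
The left side is symmetric in $j$ and $k$, so $\E[f_k]$ does not depend on $k$. Multiply by $c_jc_k$ and sum over $j$ and $k$. The left side becomes $\E\sum_k\rho_kw_k^2$, and the right side becomes $\sum_jc_j^2R_j$. This is the stated cost divided by $\sigma^2$.

(b) The upper bound is part (a) with $b_j=1/M$. For the lower bound, let $\ell_j$ be the $j$-th contrast, and take $\psi_j(\rho)=2\sigma(1-\sqrt{1-t\rho_j})$ with $0<t<1$. Then
\[
J\psi_j=\frac{t^2\rho_j(1-\rho_j)}{1-t\rho_j}\le\rho_j,\qquad\ell_j(\psi_j)=2\sigma(1-\sqrt{1-t}).
\]
Thus $\sum_j\int J\psi_j\,d\bar\mu\le1$ for every design. By Theorem~\ref{thm:lower} and Jensen's inequality, the average risk is at least
\[
\frac{\big(2\sigma(1-\sqrt{1-t})-\xi\big)_+^2}{T(1/M+\xi)+T_0}.
\]
Multiply by $T$, and let $T\to\infty$, $n\to\infty$, $\xi\to0$ and $t\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The density $p(\rho)=(\rho(1-\rho)(\rho+t))^{-1/2}/I_-(t)$ has mean $I_+(t)/I_-(t)-t$. This mean is continuous in $t$. It tends to $0$ as $t\to0$, because $I_+\to2$ and $I_-\to\infty$. It tends to $1/2$ as $t\to\infty$, because $p$ tends to the arcsine density. So the required $t$ exists, and by \eqref{eq:density} the cost is $\sigma^2I_+I_-$.

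For the lower bound, take $\psi'=\sigma\min\{k,\sqrt{(\rho+t)/(\rho(1-\rho))}\}$, extended continuously to $[0,1]$. Then $J\psi\le\rho+t$, so $\int J\psi\,d\bar\mu\le b+t$ for every design within the budget. Theorem~\ref{thm:lower}, with $k\to\infty$, gives the lower bound $\sigma^2I_+^2/(b+t)=\sigma^2I_+I_-$. The same test function with $t=0$ gives $4\sigma^2/b$. The bound $4\sigma^2/(b(1-b))$ follows from Theorem~\ref{thm:arms}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The stated procedure is unbiased by Proposition~\ref{prop:upper}, and $\E[X^2]\le\int W/p=(\int\sqrt W)^2$. We turn to the lower bound.

Suppose first that $B=0$, and let $\sigma'<\sigma$. By Step 3 of the proof of Proposition~\ref{prop:upper}, our set of environments contains $\Q$ with noise levels $(\sigma',\infty)$ once $\varepsilon\sqrt{n+1}$ is small. Theorem~\ref{thm:main} gives the claim as $\sigma'\to\sigma$.

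Now let $B>0$ and $\xi>0$. Fix a polynomial $\psi$ with $0\le\psi'\le\sqrt W$. Fix also a $C^1$ density $q$, supported in some interval $[-R,R]$, with second moment at most $B^2$ and with $\int(q')^2/q\le(1+\xi)/B^2$. Such a density is obtained by smoothly cutting off the square root of a Gaussian density of variance slightly below $B^2$.

\textbf{Step 1: a random effect in each cycle.} Use the construction of Section~\ref{app:hard} with $N=1$ and the sum $F_\delta$ associated with $\psi$. Here $H$ is only an auxiliary parameter. In each cycle, draw an unobserved $\zeta$ from $q$, common to all types. Move probability $e(2R\pm\zeta)/(2Kv\delta)$ from the busy rate vector to $x^\pm$, where $x^+=(1,1+\delta)$, $x^-=(1+\delta,1)$ and $e=\exp(1)$. The total probability moved does not depend on $\zeta$. Thus $\zeta$ enters the law of a type exactly as a second parameter would, with exponential sum
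\[
F_*(u)=\frac e{2\delta}\big(e^{-u\cdot x^-}-e^{-u\cdot x^+}\big)=e^{1-|u|}\,\frac{g_\delta(u_1)-g_\delta(u_0)}2.
\]
This sum satisfies (ii) and (iii) of Lemma~\ref{lem:approx} for the function $\rho-1/2$.

We choose $H$ large, then $L$ large, then $\delta$ small, and finally $K$ large. As $K\to\infty$, we have $Kv\to\infty$ and $Kv\eta\to0$. The moved probability therefore tends to zero, and the busy probability remains at least $1-\gamma-2e^{-L}$, as the information bound of Lemma~\ref{lem:hard} requires.

\textbf{Step 2: the second moment.} Given $\zeta$, the estimator $\SP$ is a sum of $K$ independent terms. A type has exactly one request, lying in arm $j$, with probability at most $\rho_j(Le^{-L}+o(1))$ as $K\to\infty$, uniformly in $\rho$. For large $K$, the conditional variance is therefore at most $\sigma^2/(\rho(1-\rho))$. The conditional mean is the derivative of the conditional value function, namely
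\[
\frac{1-e^{-L}}2\Big((2R+\zeta)e^{-\rho\delta}-(2R-\zeta)e^{-(1-\rho)\delta}\Big)+O(Kv\eta)=(1-e^{-L})\zeta+O(R\delta+Kv\eta).
\]
Its second moment is at most $B^2$ for small $\delta$ and large $K$. Hence $\E_\rho[\SP^2]\le W(\rho)$ for all $\rho$ and $\theta$.

\textbf{Step 3: the information.} Let $Z_\theta$ and $Z_\zeta$ be the scores in $\theta$ and $\zeta$ of one cycle's data given $\zeta$. Since $q$ has compact support, $\E[Z_\zeta+q'(\zeta)/q(\zeta)\mid\text{data}]=0$. The score of the observed data is $\E[Z_\theta\mid\text{data}]$. By Jensen's inequality, its Fisher information $I(\rho)$ satisfies, for every real $a$,
\[
I(\rho)\le\E\Big[\Big(Z_\theta-aZ_\zeta-a\frac{q'(\zeta)}{q(\zeta)}\Big)^2\Big]\le\mathcal I_L(F_\delta-aF_*)(\rho)+\frac{(1+\xi)a^2}{B^2}.
\]
The second inequality uses the computation in Lemma~\ref{lem:hard}, and the fact that $Z_\theta$ and $Z_\zeta$ have mean zero given $\zeta$.

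The functions $F_\delta-aF_*$ satisfy (ii) and (iii) of Lemma~\ref{lem:approx} uniformly over $|a|\le\max\psi'$. With our choice of parameters, the first term is therefore at most $\rho(1-\rho)(\psi'-a)^2/\sigma^2+\xi$. Take $a=B^2\psi'(\rho)/W(\rho)$, with $a=0$ at the endpoints. This gives
\[
I(\rho)\le(1+\xi)\frac{\psi'(\rho)^2}{W(\rho)}+\xi\le1+2\xi.
\]

Equation \eqref{eq:shift} still holds. The van Trees argument in the proof of Theorem~\ref{thm:lower}, applied with one score per cycle, now gives the lower bound $(\psi(1)-\psi(0)-\xi)_+^2/(1+2\xi)$. Let $\xi\to0$, and choose $\psi$ so that $\int\psi'$ approaches $\int\sqrt W$.
\end{proof}

\end{document}
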